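# A Short Regret Analysis for Preference-Based Bandits

Claude

*Autonomous unpublished manuscript*

## Abstract

We revisit the regret of GINOP, the algorithm of Ben Yahmed, Abeille and Calauzènes (2026) for Bradley–Terry dueling bandits with a general reward class. Their main theorem bounds the regret through a locally sensitive eluder dimension $d$, and keeps the non-linearity constant $\kappa$ out of the leading term. We give a short proof of this theorem, for the same algorithm and under the same assumptions. One supermartingale controls the confidence sets, and one counting argument controls the duels. The regret is then summed directly, without bounding any cumulative confidence width. The only result we import is Ville's inequality. The proof has explicit constants, and it makes the term containing $\kappa$ linear rather than quadratic in $d$.

## 1 Introduction

A learner in a dueling bandit problem chooses two arms per round and is told only which one won. Under the Bradley–Terry model, a duel between arms of very different value has an almost certain outcome and reveals little. An analysis that treats every duel as the worst one pays a factor $\kappa$, which may be exponential in the range of the rewards.

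Ben Yahmed et al. (2026, Theorem 5.1) showed that this factor can be confined to an additive term, for any bounded reward class. With $\beta$ the confidence radius and $d$ their eluder dimension, the regret of GINOP is $\widetilde{\mathcal O}(\sqrt{\beta dT}+\kappa\beta d^2)$. We prove the bound $\mathcal O(\sqrt{\beta dT}+\kappa\beta d)$ by a shorter route.

## 2 Setting

**Notation.** We write $[T]=\{1,\dots,T\}$, $\sigma(u)=(1+e^{-u})^{-1}$ and $\ell(a,b)=-a\log b-(1-a)\log(1-b)$. The derivative $\dot\sigma(u)=(2+2\cosh u)^{-1}$ decreases with $|u|$, and $\dot\sigma(2)>1/10$. For a function $f$ and a pair $z=(x,x')$, we set $\Delta_f(z)=f(x)-f(x')$. The notation $\widetilde{\mathcal O}$ hides logarithmic factors.

**Problem formulation.** The learner knows an arm set $\mathcal X$ and a class $\mathcal F$ of real functions on $\mathcal X$. The mean reward $f^\star$ is unknown, and $x^\star$ is an arm maximizing it.

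**Assumption 2.1 (Realizability).** $f^\star\in\mathcal F$.

**Assumption 2.2 (Boundedness).** Every $f\in\mathcal F$ takes values in $[-S,S]$.

**Observation model.** In round $t$ the learner picks a duel $z_t=(x_t,x_t')$. Given the past and $z_t$, the outcome $y_t\in\{0,1\}$ is Bernoulli with mean $\sigma(\Delta_{f^\star}(z_t))$. We define
$$
v_t=\dot\sigma(\Delta_{f^\star}(z_t)),\qquad
\kappa=\sup_{z\in\mathcal X^2}\frac1{\dot\sigma(\Delta_{f^\star}(z))},\qquad
\dot\sigma^\star=\dot\sigma(0)=\frac14 .
$$

**Performance measure.** The regret is $\mathcal R_T=\sum_{t\le T}\rho_t$, where
$$
\rho_t=f^\star(x^\star)-\frac{f^\star(x_t)+f^\star(x_t')}2\in[0,2S].
$$
The two arms have nonnegative suboptimality gaps, whose sum is $2\rho_t$ and whose difference is $\pm\Delta_{f^\star}(z_t)$. Hence
$$
|\Delta_{f^\star}(z_t)|\le2\rho_t. \tag{1}
$$

## 3 Related Work and Contributions

**Dueling bandits.** For linear rewards, Di et al. (2025) select both arms by maximizing their estimated total reward plus a bonus on their difference. They also remove $\kappa$ from the leading term, following the treatment of curvature in logistic bandits by Faury et al. (2020) and Abeille et al. (2021).

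For general classes, the closest work besides Ben Yahmed et al. (2026) is Zhang et al. (2026). They analyze a different algorithm with a different dimension, the localized one of Bakhtiari et al. (2025), and they treat rounds with small and large estimation error separately. Both papers use (1). Zhang et al. state explicitly that small regret forces constant curvature, and our last step rests on that observation.

**Log-loss concentration.** Both papers take their concentration inequality from Bakhtiari et al. (2025). Behind it is the classical fact that the mean of a bounded log-likelihood ratio controls its second moment (Birgé and Massart, 1998; van Erven et al., 2015). We prove the version we need from two scalar inequalities.

**Eluder dimension.** Russo and Van Roy (2013) introduced the dimension, the division of rounds into independent subsequences, and the device of sorting rounds by their error. Filling buckets greedily is a known variant of their argument; see He et al. (2024, Lemma G.3), who follow Zhong et al. (2022). We use both devices.

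**Main contributions.** The techniques above are known. Our contribution is a way of combining them that makes most of the original proof unnecessary.

1. **A shorter proof.** The original proof imports a Bernstein-type inequality and a summation lemma of Croissant et al. (2024). It uses these, with a two-part counting argument, to bound two different sums of confidence widths. It then combines the sums through a Taylor expansion, the Cauchy–Schwarz inequality and a quadratic inequality in $\mathcal R_T$. We count once, with a fixed number of buckets, and turn the count into a bound on each $\rho_t$. Neither imported result, neither width sum and none of the three combining steps is needed.

2. **A sharper bound.** The additive term falls from $\kappa\beta d^2$ to $\kappa\beta d$, and there are no logarithmic factors beyond those inside $\beta$ and $d$.

## 4 Learning Process

We keep the estimator and confidence sets of Ben Yahmed et al. (2026). The excess loss of $f\in\mathcal F$ and its mean are
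$$
\varphi_f(y,z)=\ell\big(y,\sigma(\Delta_f(z))\big)-\ell\big(y,\sigma(\Delta_{f^\star}(z))\big),\qquad
\bar\varphi_f(z)=\mathbb E\,\varphi_f(y,z),
$$
where $y$ is Bernoulli with mean $\sigma(\Delta_{f^\star}(z))$. Let $\mathcal N_T$ be the $1/T$-covering number of $\{\varphi_f:f\in\mathcal F\}$ in the uniform norm. For $\delta\in(0,1)$, set
$$
\begin{aligned}
\mathcal L_t(f)&=\sum_{s<t}\ell\big(y_s,\sigma(\Delta_f(z_s))\big),\qquad \hat f_t\in\arg\min_{f\in\mathcal F}\mathcal L_t(f),\\
\beta_t&=\frac52+60(2S+1)\log\frac{\mathcal N_T\,(e+\log(1+t))}{\delta},\\
\mathcal F_t&=\{f\in\mathcal F:\mathcal L_t(f)\le\mathcal L_t(\hat f_t)+\beta_t\},\\
\omega_t(z)&=\sup_{f,f'\in\mathcal F_t}\big(\Delta_f(z)-\Delta_{f'}(z)\big).
\end{aligned}
$$
We abbreviate $\beta=\beta_T=\max_{t\le T}\beta_t$. The next lemma, proved in Appendix A, is the only probabilistic step.

**Lemma 4.1 (Confidence sets).** *There is an event $\mathcal E$ of probability at least $1-\delta$ on which, for every $t\in[T]$,*
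$$
f^\star\in\mathcal F_t\qquad\text{and}\qquad\sum_{s<t}\bar\varphi_f(z_s)\le4\beta\quad\text{for all }f\in\mathcal F_t .
$$

## 5 Algorithm and Main Results

> **GINOP** (Ben Yahmed et al., 2026). For $t=1,\dots,T$:
> 1. Compute $\hat f_t$ and $\omega_t$.
> 2. Play a pair $z_t$ maximizing $U_t(x,x')=\hat f_t(x)+\hat f_t(x')+\omega_t(x,x')$.
> 3. Observe $y_t$.

As in the original paper, the optimizers $x^\star$, $\hat f_t$ and $z_t$ are taken to exist, and the choices are measurable.

**Locally sensitive eluder dimension.** The complexity measure is also theirs.

**Definition 5.1.** A sequence $w_1,\dots,w_n\in\mathcal X^2$ is an *$\eta$-eluder sequence* if, for each $i\le n$, some $f\in\mathcal F$ satisfies
$$
\sum_{j<i}\bar\varphi_f(w_j)\le\eta^2
\qquad\text{and}\qquad
\dot\sigma(\Delta_{f^\star}(w_i))\big(\Delta_f(w_i)-\Delta_{f^\star}(w_i)\big)^2>\eta^2 .
$$
The dimension $d_\sigma(\Delta\mathcal F,\Delta_{f^\star},\varepsilon)$ is the largest length of an $\eta$-eluder sequence, over all $\eta>\varepsilon$.

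This is the definition stated in their Appendix D and used in their proofs. (Their main-text version quantifies over a scale $\varepsilon'>\varepsilon$ but then prints $\varepsilon$ in its place.) We write $d$ for this dimension and keep their convention that $d\ge1$. We assume that $d$ and $\mathcal N_T$ are finite, since otherwise there is nothing to prove.

**Theoretical guarantees.**

**Theorem 5.2.** *Let Assumptions 2.1 and 2.2 hold, and let $\delta\in(0,1)$ and $0<\varepsilon\le T^{-1/2}$. With probability at least $1-\delta$, GINOP satisfies*
$$
\mathcal R_T\le13\sqrt{\frac{\beta dT}{\dot\sigma^\star}}+32\,\kappa\beta d+2Sd .
$$
*The expected regret is at most this bound plus $2ST\delta$.*

Take $\varepsilon=\delta=1/T^2$ with $T\ge2$. Then $2S\le\beta=\mathcal O((1+S)\log(\mathcal N_T/\delta))$. Suppressing the factor $1+S$, as Ben Yahmed et al. do, we obtain
$$
\mathcal R_T=\mathcal O\left(\sqrt{\frac{T}{\dot\sigma^\star}\,d\log(\mathcal N_T/\delta)}+\kappa\,d\log(\mathcal N_T/\delta)\right),
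$$
both with high probability and in expectation. This is their Theorem 5.1, with $d$ in place of $d^2$ in the second term.

**Idea of proof.** The first ingredient is their round-wise bound, which we prove in Appendix B.1.

**Lemma 5.3 (Round-wise regret).** *On $\mathcal E$, $\rho_t\le\omega_t(z_t)$ for all $t\in[T]$.*

The second is a count, proved in Appendix B.2.

**Lemma 5.4 (Few rounds are costly).** *On $\mathcal E$, for every $k\in[T]$, at most $kd$ rounds $t\in[T]$ satisfy $v_t\rho_t^2>16\beta/k$.*

To conclude, sort the rounds by $v_t\rho_t^2$ and group them in blocks of size $d$. In block $k$ we have $v_t\rho_t^2\le16\beta/k$. Once $k\ge16\kappa\beta$, the crude bound $v_t\ge1/\kappa$ already gives $\rho_t\le1$, and (1) then improves the crude bound to $v_t\ge1/10$. So $\kappa$ is paid only in the first $16\kappa\beta$ blocks. Appendix B.3 carries out the sum.

## 6 Instantiation to Familiar Utility Classes

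**Linear utility.** Suppose that $\mathcal X$ lies in the unit ball of $\mathbb R^p$ and that $\mathcal F$ consists of maps $\langle\theta,\cdot\rangle$ with $\|\theta\|\le S$. For fixed $S$, Proposition 6.1 of Ben Yahmed et al. (2026) gives $d=\mathcal O(p\log(1+1/\varepsilon))$ and $\log\mathcal N_T=\mathcal O(p\log T)$. Theorem 5.2, whose proof does not use that proposition, then yields
$$
\mathcal R_T=\widetilde{\mathcal O}\big(p\sqrt T+\kappa p^2\big).
$$
Their Corollary 6.2 has $\kappa p^3$ as its second term.

**Kernelized utility.** Whenever $d$ and $\log\mathcal N_T$ are both $\widetilde{\mathcal O}(\gamma_T)$ for an information gain $\gamma_T$, the bound becomes $\widetilde{\mathcal O}(\gamma_T\sqrt T+\kappa\gamma_T^2)$. The original theorem gives $\kappa\gamma_T^3$ as the second term.

## Conclusion and Future Work

The regret bound for GINOP follows from a supermartingale, a pigeonhole argument and the fact that nearly optimal arms are nearly tied. Apart from Lemma 5.3, the proof never uses the decision rule. It therefore applies to any rule that guarantees $\rho_t\le\omega_t(z_t)$ with these confidence sets. We do not address whether the remaining term $\kappa\beta d$ is necessary.

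# Appendices

## A Preliminaries

We use the inequality of Ville (1939): a nonnegative supermartingale started at $1$ ever exceeds $a>0$ with probability at most $1/a$.

We also use two bounds on the nonnegative function $g(u)=e^{-u}-1+u$:
$$
g(u)\le u^2\quad(|u|\le1),\qquad\qquad u^2\le(2+|u|)\,g(u)\quad(u\in\mathbb R). \tag{2}
$$
The first follows from the power series. For $u\le0$, the second follows from $g(u)\ge u^2/2$. For $u\ge0$, the difference $(2+u)g(u)-u^2$ vanishes at $0$ and has derivative $1-(1+u)e^{-u}\ge0$.

**Proof of Lemma 4.1.**

*Step 1: one round.* Fix $f$ and $z$, and let $X=\varphi_f(y,z)$. This is the logarithm of the ratio between the probabilities that $f^\star$ and $f$ assign to $y$. Hence $\mathbb Ee^{-X}=1$, which gives
$$
\mathbb E\,g(X)=\mathbb EX=\bar\varphi_f(z).
$$
In particular $\bar\varphi_f\ge0$. Both probabilities lie in $[\sigma(-2S),\sigma(2S)]$, and $\sigma(2S)/\sigma(-2S)=e^{2S}$, so $|X|\le2S$.

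Let $\lambda=1/(4+4S)$. By (2),
$$
g(\lambda X)\le\lambda^2X^2\le\lambda^2(2+2S)\,g(X)=\tfrac\lambda2\,g(X).
$$
Therefore
$$
\mathbb Ee^{-\lambda X}=1-\lambda\,\mathbb EX+\mathbb E\,g(\lambda X)\le1-\tfrac\lambda2\bar\varphi_f(z)\le e^{-\lambda\bar\varphi_f(z)/2}. \tag{3}
$$

*Step 2: all rounds and all models.* Define
$$
W_t(f)=\sum_{s<t}\Big(\tfrac12\bar\varphi_f(z_s)-\varphi_f(y_s,z_s)\Big).
$$
By (3), $(e^{\lambda W_t(f)})_{t\ge1}$ is a nonnegative supermartingale started at $1$.

Choose one excess loss from each ball of a minimal $1/T$-cover. This gives a fixed set $\mathcal G\subset\mathcal F$ with $|\mathcal G|\le\mathcal N_T$, such that each $f\in\mathcal F$ has some $h\in\mathcal G$ with $\|\varphi_f-\varphi_h\|_\infty\le2/T$. For this $h$, we have $|W_t(f)-W_t(h)|\le3$ for all $t\le T$.

Let $\mathcal E$ be the event that $W_t(h)\le\lambda^{-1}\log(\mathcal N_T/\delta)$ for all $h\in\mathcal G$ and $t\in[T]$. Ville's inequality and a union bound give $\mathbb P(\mathcal E)\ge1-\delta$. On $\mathcal E$, all $f\in\mathcal F$ and $t\in[T]$ satisfy $W_t(f)\le4(1+S)\log(\mathcal N_T/\delta)+3\le\beta_t$. Equivalently,
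$$
\tfrac12\sum_{s<t}\bar\varphi_f(z_s)\le\mathcal L_t(f)-\mathcal L_t(f^\star)+\beta_t. \tag{4}
$$

The left side of (4) is nonnegative, so the choice $f=\hat f_t$ shows that $f^\star\in\mathcal F_t$. If $f\in\mathcal F_t$, then $\mathcal L_t(f)\le\mathcal L_t(\hat f_t)+\beta_t\le\mathcal L_t(f^\star)+\beta_t$, so the right side of (4) is at most $2\beta$. ∎

## B GINOP Performance

### B.1 Round-Wise Regret

**Proof of Lemma 5.3.** Both $f^\star$ and $\hat f_t$ belong to $\mathcal F_t$, and $z_t$ maximizes $U_t$. So for every arm $x$,
$$
\begin{aligned}
f^\star(x^\star)-f^\star(x)&\le\hat f_t(x^\star)-\hat f_t(x)+\omega_t(x^\star,x)\\
&=U_t(x^\star,x)-2\hat f_t(x)\le U_t(z_t)-2\hat f_t(x).
\end{aligned}
$$
Averaging the cases $x=x_t$ and $x=x_t'$ gives $\rho_t\le U_t(z_t)-\hat f_t(x_t)-\hat f_t(x_t')=\omega_t(z_t)$. ∎

### B.2 Counting Costly Rounds

**Proof of Lemma 5.4.** Put $\eta^2=4\beta/k$. Since $k\le T$ and $\beta>1$, we have $\eta>T^{-1/2}\ge\varepsilon$. Call round $t$ *costly* if $v_t\rho_t^2>4\eta^2$.

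Lemma 5.3 and the triangle inequality give $\rho_t\le2\sup_{f\in\mathcal F_t}|\Delta_f(z_t)-\Delta_{f^\star}(z_t)|$. So each costly round has some $f_t\in\mathcal F_t$ with
$$
v_t\big(\Delta_{f_t}(z_t)-\Delta_{f^\star}(z_t)\big)^2>\eta^2. \tag{5}
$$

Start with $k$ empty lists, and process the costly rounds in chronological order. When round $t$ arrives, the lists hold disjoint sets of earlier rounds. By Lemma 4.1, $\sum_{s<t}\bar\varphi_{f_t}(z_s)\le k\eta^2$, and the terms are nonnegative. Some list $L$ therefore satisfies
$$
\sum_{s\in L}\bar\varphi_{f_t}(z_s)\le\eta^2. \tag{6}
$$
Append $t$ to that list.

By (5) and (6), the duels in each list form an $\eta$-eluder sequence. Each of the $k$ lists thus has at most $d$ entries. ∎

### B.3 Regret Bound

**Proof of Theorem 5.2.** Work on $\mathcal E$. Order the rounds by nonincreasing $v_t\rho_t^2$. Cut this order into consecutive blocks $I_0,I_1,\dots,I_K$ of $d$ rounds each, the last possibly shorter, so that $K\le T/d$.

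Let $t\in I_k$ with $k\ge1$. At least $kd$ rounds precede $t$ in the order, so Lemma 5.4 forces $v_t\rho_t^2\le16\beta/k$. Since $v_t\ge1/\kappa$,
$$
\rho_t\le4\sqrt{\kappa\beta/k}.
$$
If $k\ge16\kappa\beta$, this gives $\rho_t\le1$. Then (1) gives $v_t\ge\dot\sigma(2)>1/10$, and so
$$
\rho_t\le4\sqrt{10\beta/k}.
$$

On $I_0$ we use $\rho_t\le2S$. Summing over the blocks with $\sum_{1\le k\le u}k^{-1/2}\le2\sqrt u$, we get
$$
\begin{aligned}
\mathcal R_T&\le2Sd+4d\sum_{1\le k<16\kappa\beta}\sqrt{\frac{\kappa\beta}k}+4d\sum_{1\le k\le T/d}\sqrt{\frac{10\beta}k}\\
&\le2Sd+32\,\kappa\beta d+8\sqrt{10\,\beta dT}.
\end{aligned}
$$
Since $8\sqrt{10}<26=13/\sqrt{\dot\sigma^\star}$, this is the claimed bound. Outside $\mathcal E$ we have $\mathcal R_T\le2ST$, which adds at most $2ST\delta$ to the expectation. ∎
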